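# AN ORDER BARRIER FOR CONFIDENCE LIMITS FROM STREAMING BUCKETS

Claude

*Autonomous unpublished manuscript*

The streaming buckets procedure reduces $N$ i.i.d. units to $b$ sums and counts. We ask how accurate a confidence limit computed from these summaries can be, when $b$ is fixed and $N\to\infty$. For a smooth function of a mean and large $b$, the best coverage error among nearly efficient, possibly randomized limits is $N^{-\Theta(b)}$. The lower bound allows arbitrary post-processing and holds on a finite set of normal mixtures. It extends to all confidence sets with nontrivial local power, and to all weight arrays of bounded leverage, with the leverage in place of $b$. The matching construction needs finitely many moments and a positive asymptotic variance, but not Cramér's condition.

## 1. Introduction.

When the records of a statistical unit are spread over many machines, sums over units are easy to compute and sums of squares are not. Chamandy, Muralidharan, Najmi and Naidu (2012), hereafter CMNN, proposed two methods of inference that use only sums: streaming buckets and the Poisson bootstrap. Their theory is of first order. They caution in their Section 3.2 that, for lack of a pivot, higher-order accuracy may be lost.

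With the data in memory, the iterated bootstrap makes the coverage error smaller than any prescribed power of $N$, under moment and smoothness conditions (Beran, 1987; Hall and Martin, 1988). We determine how much of this survives when only $b$ buckets are kept. There are three findings.

1. *A barrier.* No confidence set with a prescribed nontrivial local power has coverage error $O(N^{-Cb})$ at every finite normal mixture. The constant $C$ does not depend on $b$.
2. *Sharpness.* For large $b$, and given enough moments, the error $O(N^{-cb})$ is attainable at an arbitrarily small cost in efficiency. The constant $c$ depends on that cost and on the level, but not on the parameter or the dimension.
3. *Other weights.* The barrier applies to any replication scheme whose weight array has bounded leverage.

**1.1. *Mathematical framing.*** Let $\mathbf X_1,\dots,\mathbf X_N$ be i.i.d. from a distribution $F$ on $\mathbb R^p$ with mean $\mu$ and variance $\Sigma$. The parameter is $\theta=g(\mu)$, where $g$ is infinitely differentiable on an open set containing $\mu$. Put $\hat\theta_N=g(\bar{\mathbf X})$ and $\sigma^2=\dot{\mathbf g}(\mu)'\Sigma\dot{\mathbf g}(\mu)$.

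Each unit is sent independently to one of $b$ equally likely buckets. Bucket $j$ has count $n_j$ and mean $\bar{\mathbf X}_j$, and we write $n=N/b$. A *bucket limit* $U_N$ is any real function of the counts, the bucket sums and independent random numbers. It may depend on $N$ and $g$, but not on $F$.

Fix a level $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(\alpha)$. The limit has *order* $\nu$ at $F$ if

$$\mathbb P\{\theta\le U_N\}=\alpha+O(N^{-\nu}).\tag{1}$$

Accuracy alone can be had by ignoring the data and tossing a coin. We therefore call the limit *$\epsilon$-efficient* at $F$ if it is close to the delta method limit, in the sense that

$$\limsup_{N\to\infty}\mathbb P\Big\{\big|\sqrt N(U_N-\hat\theta_N)/\sigma-z_\alpha\big|>\epsilon\Big\}\le\epsilon.\tag{2}$$

Throughout, $b$ is fixed as $N\to\infty$. The constant implicit in (1) may depend on $F$, $g$ and $b$.

**1.2. *Practical example.*** The running example of CMNN is a click-through rate. There $\mathbf X_i$ holds the impressions and clicks of user $i$, and $g(x,y)=y/x$. Such data are skewed, so corrections to the normal approximation matter, but the user-level sample skewness cannot be computed from the stream. They are also integer valued, so Cramér's condition fails. Our results cover this example whenever the required moments exist and $\sigma>0$.

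**1.3. *Looking ahead.*** Section 2 gives the barrier and Section 3 the construction. Section 4 combines them and compares the result with earlier work. Proofs are in the Appendix.

## 2. The barrier.

**2.1. *Leverage.*** In their Section 6, CMNN describe a general class of algorithms, which store the weighted sums given by the columns of an array $\mathbf W$ with $N$ rows. We take $\mathbf W$ independent of the data. Let $\Pi$ be the orthogonal projection onto its column space. We say that the scheme has *leverage at most $\Lambda$* if

$$\mathbb P\{N\max_i\Pi_{ii}>\Lambda\}=O(N^{-a})\quad\text{for every }a.\tag{3}$$

For buckets, $\Pi_{ii}=1/n_j$ when unit $i$ lies in bucket $j$, so we may take $\Lambda=2b$.

For a second example, take a column of ones and $b$ columns of i.i.d. weights $w_{ij}$ with mean 1, variance $v>0$ and $|w_{ij}-1|\le M$. Hoeffding's inequality, applied to the Gram matrix, gives $\Lambda=2(1+bM^2/v)$. This covers the double-or-nothing bootstrap used by Owen and Eckles (2012). After rescaling it also covers Poisson weights capped at a fixed value. It does not cover uncapped Poisson weights.

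**2.2. *Lower bound.*** It is enough to consider real observations $X=(X_1,\dots,X_N)'$. In the theorem, $\phi_N$ should be read as the conditional probability that a confidence set for the mean contains 0.

**THEOREM 1.** *For every $\delta\in\mathbb R$ and $\eta>0$ there is a constant $C=C(\delta,\eta)$ with the following property. For each $\Lambda\ge1$ there is a finite set $\mathcal F$ of finite normal mixtures, each with mean 0 and variance 1, such that for every scheme of leverage at most $\Lambda$ and all functions $\phi_N=\phi_N(\mathbf W,\mathbf W'X)\in[0,1]$, the condition*

$$\mathbb E_F\,\phi_N=\alpha+O(N^{-C\Lambda})\quad\text{for all }F\in\mathcal F\tag{4}$$

*implies*

$$\limsup_{N\to\infty}\big|\mathbb E_{\mathsf N(\delta/\sqrt N,\,1)}\,\phi_N-\alpha\big|\le\eta.\tag{5}$$

A set that is too accurate therefore covers a false value, $|\delta|$ standard errors from the truth, almost as often as its nominal level. The set may have any shape, and the procedure may know all of $\mathbf W$. The distributions in $\mathcal F$ depend neither on $N$ nor on the procedure.

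The idea descends from Bahadur and Savage (1956), who move a mean by means of an outlier too rare to be seen. Our fixed distributions have no such outliers. However, a procedure that cancels the Edgeworth terms up to degree $D$ must respond to the signed density $x^De^{-x^2/2}$ as it would to real contamination. That density is concentrated near $\pm\sqrt D$. Displacing one bucket by $\sqrt D$ of its own standard errors moves the overall mean by $\sqrt{D/b}$ standard errors, and this matters once $D$ is a large multiple of $b$.

## 3. Attaining the barrier.

Given a target integer order $\nu\ge1$, put

$$k=10\nu,\qquad h=N^{-1/10},\qquad B=b-k-1.$$

Buckets $1,\dots,B$ are the *main* buckets. One further bucket is the *pilot*, with mean $\mathbf y$. The other $k$ form a *reserve*.

**3.1. *Removing bias.*** A Taylor term of order $r$ can be estimated without bias from $r$ independent sample means, as in Koltchinskii and Li (2023). Doing this separately for each main bucket would take about $kB$ buckets. We instead include each term only with small probability, following the randomized truncation of McLeish (2011) and Rhee and Glynn (2015). The main buckets can then share one reserve.

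Draw independent $R_1,\dots,R_B$, with $\mathbb P\{R_j=r\}=h^r$ for $2\le r\le k$ and $R_j=0$ otherwise. Shuffle the reserve uniformly, and deal $R_j$ of its buckets to main bucket $j$, without replacement. If $R_j=0$, set $C_j=0$. If bucket $j$ receives the buckets $l_1,\dots,l_r$, set

$$C_j=\frac{h^{-r}}{r!}\,D^rg(\mathbf y)[\bar{\mathbf X}_{l_1}-\mathbf y,\dots,\bar{\mathbf X}_{l_r}-\mathbf y].$$

With independent standard normal variables $Z_j^\circ$, define the replicates

$$T_j=g(\mathbf y)+\dot{\mathbf g}(\mathbf y)'(\bar{\mathbf X}_j-\mathbf y)+C_j+\frac{Z_j^\circ}{\sqrt{n\log N}},\qquad j\le B.\tag{6}$$

The last term removes the need for Cramér's condition.

**3.2. *Combining the replicates.*** Let $Z$ be a standard normal vector, with density $\varphi$. For a polynomial $f$, define $Hf$ by $f(-\partial)\varphi=(Hf)\varphi$. Thus $H$ replaces each monomial by the corresponding product of Hermite polynomials. The Fourier transform of $(Hf)\varphi$ is $f(it)e^{-|t|^2/2}$.

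Let $\mathcal Q_k$ be the space of symmetric polynomials on $\mathbb R^B$ of degree at most $k$ in which no variable ever has exponent exactly one. It contains the Edgeworth terms, up to degree $k$, of $B$ i.i.d. variables with mean zero. The next result gives a rule that is exact on this whole space.

**PROPOSITION 2.** *For every $\alpha\in(0,1)$ and $\epsilon>0$ there is $c_0>0$ such that, whenever $1\le k\le c_0B$, there is a randomized rule $u:\mathbb R^B\to\mathbb R$, defined almost everywhere, with these properties:*

1. *$u(ax+\vartheta\mathbf 1)=a\,u(x)+\vartheta$ for $a>0$ and $\vartheta\in\mathbb R$;*
2. *$\mathbb P\{|\sqrt B(u(Z)-\bar Z)-z_\alpha|>\epsilon\}\le\epsilon$;*
3. *$\phi(x)=\mathbb P\{u(x)\ge0\}$ satisfies $\mathbb E[\phi(Z)Hf(Z)]=\alpha f(0)$ for all $f\in\mathcal Q_k$.*

Hoeffding (1977) showed that, when only the mean is known to be zero, the symmetric unbiased estimators of zero are sums of terms $x_j\times(\text{function of the other coordinates})$. He also showed that no nontrivial one is bounded. We use a martingale of this form and clip it to $[0,1]$, in the spirit of inference by betting (Waudby-Smith and Ramdas, 2024). Its step size is a capped version of the classical hedge for a digital option.

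Clipping causes an error of size $e^{-cB}$. The main work is to cancel this error exactly, using only statistics invariant under location and scale. The cancellation costs a factor $e^{Ck}$, which is why $k$ can be proportional to $B$.

**3.3. *The confidence limit.*** Set $U_N=u(T_1,\dots,T_B)$. Set $U_N=0$ if any step is undefined, for instance because the reserve runs out.

**THEOREM 3.** *For every $\alpha\in(0,1)$ and $\epsilon>0$ there is $c=c(\alpha,\epsilon)>0$ such that the following holds for all integers $b,\nu$ with $1\le\nu\le cb$. For every $p$ and every smooth $g$, the rule $u$ can be chosen so that $U_N$ is $\epsilon$-efficient and has order $\nu$ at every $F$ with $\mathbb E|\mathbf X_1|^{2\nu+3}<\infty$ and $\sigma>0$.*

Limits at two distinct levels can be constructed so that they never cross; see the end of the proof of Proposition 2. The interval between them then has order $\nu$ as well.

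## 4. Comparison with existing methods.

Call $F$ *regular* if all its moments are finite, its mean lies in the domain of $g$, and $\sigma>0$. Let $\nu^*(b)$ be the supremum of the $\nu$ for which some bucket limit is $\epsilon$-efficient and has order $\nu$ at every regular $F$.

**COROLLARY 4.** *Suppose that $\dot{\mathbf g}$ is not identically zero and that $\epsilon$ is small enough, depending on $\alpha$. There are positive constants $c,C,b_0$, depending only on $\alpha$ and $\epsilon$, such that*

$$cb\le\nu^*(b)\le Cb\qquad\text{for all }b\ge b_0.$$

Buckets are the streaming form of batch means, and our proofs apply unchanged to $b$ batches of equal size. The closest work we know of is that of He and Lam (2021), who expand the coverage of four batching methods with a fixed number of batches. Their one-sided errors are $O(N^{-1/2})$ and their symmetric two-sided errors are $O(N^{-1})$. Their general theorem assumes Cramér's condition, and at least $r+3$ batches for an expansion with $r$ terms. That requirement concerns the existence of the expansion for particular statistics. Corollary 4 concerns the number of terms that any statistic can cancel.

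The cheap bootstrap of Lam (2022) has the same two error rates with a fixed number of resamples. He, Lam and Yan (2026) improve its accuracy by studentizing. These methods, like the iterated bootstrap, resample the individual units. We are not aware of an earlier bound on the order attainable by arbitrary functions of $b$ batch means, or of a construction from batch means whose order grows linearly in $b$.

## 5. Future work.

Theorem 3 identifies what the stored summaries permit, and is not offered as a practical recipe. Its constant is small, and one function in the rule comes from a separation argument. An explicit rule would be valuable, as would the limit of $\nu^*(b)/b$ if it exists. We have also not treated uncapped Poisson weights, or the regime in which $b$ grows with $N$.

## References.

Axler, S., Bourdon, P. and Ramey, W. (2001). *Harmonic Function Theory*, 2nd ed. Springer, New York.

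Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27** 1115–1122.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* **74** 457–468.

Chamandy, N., Muralidharan, O., Najmi, A. and Naidu, S. (2012). Estimating uncertainty for massive data streams. Technical report, Google.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75** 661–671.

He, S. and Lam, H. (2021). Higher-order coverage errors of batching methods via Edgeworth expansions on $t$-statistics. [arXiv:2111.06859].

He, S., Lam, H. and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. [arXiv:2606.25968].

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *The Annals of Statistics* **5** 278–291.

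Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lam, H. (2022). A cheap bootstrap method for fast inference. [arXiv:2202.00090].

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* **17** 301–315.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *The Annals of Probability* **7** 745–789.

Owen, A. B. and Eckles, D. (2012). Bootstrapping data arrays of arbitrary order. [arXiv:1106.2125].

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63** 1026–1043.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* **86** 1–27.

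## Appendix.

The notation $\tilde O$ hides powers of $\log N$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. We use three standard facts.

**(A)** If $\mathbb E|\mathbf X_1|^q<\infty$ with $q\ge2$, the mean of $m$ observations satisfies
$$\mathbb P\{|\bar{\mathbf X}-\mu|>x\}\le C\big(m^{1-q}x^{-q}+e^{-mx^2/C}\big),$$
with $C$ depending on $F$ and $q$. This is the Fuk–Nagaev inequality (Nagaev, 1979), applied to each coordinate.

**(B)** A polynomial $P$ of degree at most $k$ satisfies $\|P(Z)\|_4\le3^{k/2}\|P(Z)\|_2$ (Janson, 1997, Chapter 5).

**(C)** A polynomial of degree at most $k$ on a Euclidean space is uniquely a sum $\sum_{2i+j\le k}|t|^{2i}f_{ij}$, with $f_{ij}$ harmonic and homogeneous of degree $j$. Homogeneous harmonic polynomials of different degrees are orthogonal on the sphere (Axler, Bourdon and Ramey, 2001, Chapter 5).

**LEMMA 5.** *Let $S_N$ be a random vector of bounded dimension with an independent $\mathsf N(0,s_NI)$ summand, where $s_N\log N$ is bounded away from zero. Let $f_N$ be real polynomials of bounded degree and bounded coefficients, with $f_N(0)=1$. Suppose that, uniformly for $|t|\le\log^2N$,*
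$$\mathbb Ee^{it'S_N}=f_N(it)e^{-|t|^2/2}+\tilde O(N^{-a}).$$
*Then $\mathbb E\phi(S_N)=\mathbb E[\phi(Z)Hf_N(Z)]+\tilde O(N^{-a})$, uniformly over measurable $|\phi|\le1$.*

PROOF OF LEMMA 5. Both transforms have negligible absolute integrals over $|t|>\log^2N$. By Fourier inversion, the density of $S_N$ is uniformly within $\tilde O(N^{-a})$ of $(Hf_N)\varphi$. Their $L^1$ distance on the ball of radius $\log N$ is therefore $\tilde O(N^{-a})$. Outside the ball, $|Hf_N|\varphi$ has negligible mass. Both functions integrate to one, so $S_N$ falls outside the ball with probability $\tilde O(N^{-a})$. □

PROOF OF THEOREM 1. By (3) we may condition on the event $N\max_i\Pi_{ii}\le\Lambda$. Choose an orthonormal basis of the column space of $\mathbf W$, and write the rows of the resulting matrix as $v_i'/\sqrt N$, with $v_i\in\mathbb R^d$. Then

$$|v_i|^2\le\Lambda,\qquad N^{-1}\sum_iv_iv_i'=I,\qquad d\le\Lambda.$$

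Given $\mathbf W$, the function $\phi_N$ depends only on $S=N^{-1/2}\sum_iv_iX_i$. Put $P_r(t)=N^{-1}\sum_i(v_i't)^r$. In particular $P_1(t)=\bar v't$, where $|\bar v|\le1$.

*Step 1: the alternative.* Under $\mathsf N(\delta/\sqrt N,1)$ we have $S\sim\mathsf N(\delta\bar v,I)$. Its density relative to $\varphi$ is $\sum_{j\ge0}\delta^jH(P_1^j)/j!$, and $\|H(P_1^j)(Z)\|_2\le\sqrt{j!}$. Choose $J=J(\delta,\eta)\ge1$ so that

$$\sum_{j>J}|\delta|^j/\sqrt{j!}\le\eta/2.\tag{7}$$

*Step 2: imitating a shift by higher cumulants.* Let $\varphi_s$ be the $\mathsf N(0,sI)$ density, and define $[f]_s=\int|f(-\partial)\varphi_s|$. Thus $[f]_1=\mathbb E|Hf(Z)|$. Since $\varphi_{s+s'}=\varphi_s*\varphi_{s'}$,

$$[f_1f_2]_{s+s'}\le[f_1]_s[f_2]_{s'}.\tag{8}$$

Taking $f_2=1$ shows that $[f]_s$ is nonincreasing in $s$. If $f(t)=\psi(v't)$ with $\psi$ univariate and $v\ne0$, a change of variable gives $[f]_s=[\psi]_{s/|v|^2}$.

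Let $D$ be the least odd integer with $D\ge C_0\Lambda$, where $C_0\ge3$ is chosen below. Define $\psi$ by $H\psi(x)=x^D/\mathbb EZ_1^{D+1}$. Then $\psi$ is odd, and its linear coefficient is $\mathbb E[Z_1H\psi(Z_1)]=1$. By Cauchy–Schwarz,

$$[\psi]_1=\frac{\mathbb E|Z_1|^D}{\mathbb EZ_1^{D+1}}\le\Big(\frac{\mathbb EZ_1^{D-1}}{\mathbb EZ_1^{D+1}}\Big)^{1/2}=D^{-1/2}.$$

With $A=\sqrt{J\Lambda}$, put

$$\Gamma(t)=N^{-1}\sum_iA\,\psi(v_i't/A),\qquad Q=P_1-\Gamma.$$

Then $Q$ is a linear combination of $P_3,\dots,P_D$, with coefficients free of $N$ and $\mathbf W$. Because $A^2/(J|v_i|^2)\ge1$, we have $[\Gamma]_{1/J}\le A/\sqrt D\le\sqrt{J/C_0}$. Also $[P_1]_{1/J}\le\sqrt J$. Expanding $(P_1-\Gamma)^j$ and using (8) gives

$$[P_1^j-Q^j]_1\le J^{j/2}\big\{(1+C_0^{-1/2})^j-1\big\},\qquad j\le J.$$

We can therefore choose $C_0=C_0(\delta,\eta)$ so that $\sum_{j\le J}|\delta|^j[P_1^j-Q^j]_1/j!\le\eta/2$.

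Write $\mathcal L_N(f)=\mathbb E[(\phi_N(\mathbf W,Z)-\alpha)Hf(Z)]$, where the expectation includes $\mathbf W$, on which $f$ may depend. Together with (7), we have shown that

$$\Big|\mathbb E_{\mathsf N(\delta/\sqrt N,1)}\phi_N-\alpha-\sum_{j=0}^J\frac{\delta^j}{j!}\mathcal L_N(Q^j)\Big|\le\eta.\tag{9}$$

It remains to deduce from (4) that $\mathcal L_N(Q^j)\to0$ for $j\le J$.

*Step 3: the set $\mathcal F$.* Put $K=JD$. Consider $X_1=Y+Z_1/\sqrt2$, where $Y$ is independent of $Z_1$, has mean 0 and variance $1/2$, and puts positive mass on each of $K+3$ fixed points. The Vandermonde matrix is invertible, so perturbing the masses varies the moments of orders $3,\dots,K+2$ freely while fixing the lower ones. The cumulants $(\kappa_3,\dots,\kappa_{K+2})$ of $X_1$ thus fill an open set. Choose $\mathcal F$ so that they form a product grid with $K+1$ values in each coordinate.

For $F\in\mathcal F$, uniformly in $\mathbf W$ and $|t|\le\log^2N$,

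$$\log\mathbb E[e^{it'S}\mid\mathbf W]=-\frac{|t|^2}2+\sum_{r=3}^{K+2}\frac{\kappa_r}{r!}N^{1-r/2}P_r(it)+\tilde O(N^{-(K+1)/2}).$$

The vector $S$ has an independent $\mathsf N(0,I/2)$ summand. Exponentiating and applying Lemma 5 gives

$$\mathbb E_F\phi_N-\alpha=\sum_\pi c_\pi\kappa_\pi N^{-w(\pi)/2}\mathcal L_N(P_\pi)+\tilde O(N^{-(K+1)/2}).\tag{10}$$

Here $\pi$ runs over the multisets of integers $r\ge3$, including the empty one, with $w(\pi)=\sum_{r\in\pi}(r-2)\le K$. The symbols $\kappa_\pi$ and $P_\pi$ denote products over $\pi$, and the $c_\pi$ are positive numerical constants.

The sum in (10) is a polynomial of degree at most $K$ in the cumulants, with coefficients that do not depend on $F$. Each coefficient is a fixed linear combination of the values of this polynomial on the grid. Take $C=J(C_0+2)$, so that $C\Lambda\ge(K+1)/2$. By (4), every coefficient is then $\tilde O(N^{-(K+1)/2})$. Hence $\mathcal L_N(P_\pi)\to0$ whenever $w(\pi)\le K$. For $j\le J$, the polynomial $Q^j$ is a fixed combination of such $P_\pi$, so (9) gives (5). □

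PROOF OF PROPOSITION 2. We choose a small $\gamma>0$, then a large $L$, and finally a small $c_0$. Since $B\ge1/c_0$, we may assume $B$ as large as needed.

Put $\ell=\lfloor\gamma B\rfloor$ and $B_1=B-3\ell$, and assume $k\le\ell/2$. Let $V$ be the space of vectors that are supported on the last $3\ell$ coordinates and sum to zero. It has dimension $d=3\ell-1$. Write the projection of $x$ on $V$ as $\rho\omega$, with $\rho>0$ and $|\omega|=1$, and put $s=\rho/\sqrt d$. Adding a multiple of $\mathbf 1$ to $x$ changes neither $s$ nor $\omega$.

*Step 1: a monotone rule.* Define the concave function

$$\mathcal I(M)=\min\{\varphi(\Phi^{-1}(M)),\,LM,\,L(1-M)\},\qquad0\le M\le1.$$

Put $\tau_j=\gamma+1-j/B_1$ and $a_j=x_j/(s\sqrt{B_1\tau_{j-1}})$. Starting from $M_0=\beta\in(0,1)$, let $M_j$ be $M_{j-1}+a_j\mathcal I(M_{j-1})$ clipped to $[0,1]$. Set $\Psi_\beta(x)=M_{B_1}$.

The update is nondecreasing in $a_j$. It is also nondecreasing in $M_{j-1}$: for $a_j\ge0$ it is concave with its maximum at 1, and for $a_j\le0$ it is convex with its minimum at 0. Hence $\Psi_\beta(x-\vartheta\mathbf 1)$ is continuous and nonincreasing in $\vartheta$. It equals 1 for very negative $\vartheta$ and 0 for very positive $\vartheta$, because both endpoints are absorbing.

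With $\Upsilon$ independent and uniform on $(0,1)$, define

$$u_\beta(x)=\max\{\vartheta:\Psi_\beta(x-\vartheta\mathbf 1)\ge\Upsilon\}.$$

This rule has property 1, and $\mathbb P\{u_\beta(x)\ge0\}=\Psi_\beta(x)$.

*Step 2: efficiency.* Fix $\vartheta$ and take $x=Z-\vartheta\mathbf 1/\sqrt{B_1}$. Put $\zeta_j=x_j/s$ and $Y_j=\sqrt{\tau_j}\,\Phi^{-1}(M_j)$. Stop when $|Y_j|$ first exceeds $(L-1)\sqrt\gamma$. Before then $\mathcal I=\varphi\circ\Phi^{-1}$, since $\varphi(z)\le(1+|z|)\Phi(-|z|)$.

With probability tending to one, $\max_j|\zeta_j|\le\log B$. On this event and up to the stopping time, the expansion $\Phi^{-1}(\Phi(z)+a\varphi(z))=z+a+za^2/2+O(|a|^3)$ gives

$$Y_j-Y_{j-1}=\frac{\zeta_j}{\sqrt{B_1}}+\frac{Y_{j-1}(\zeta_j^2-1)}{2B_1\tau_{j-1}}+O\Big(\frac{1+|\zeta_j|^3}{B^{3/2}}\Big).$$

Given $s$, the $\zeta_j$ are i.i.d., and their second moment tends to 1 in probability. By Doob's inequality, the stopped partial sums of the second term tend to zero uniformly, in probability. The third terms sum to $O_p(B^{-1/2})$. The maximal partial sum of the first term is tight, so stopping has small limiting probability when $L$ is large.

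Let $S=B_1^{-1/2}\sum_{j\le B_1}Z_j$. As $B\to\infty$ and then $L\to\infty$, we obtain

$$\sqrt\gamma\,\Phi^{-1}(\Psi_\beta(x))=\sqrt{1+\gamma}\,z_\beta+S-\vartheta+o_p(1).$$

Applying this on finite grids of values of $\vartheta$, and using monotonicity, gives

$$\sqrt{B_1}\,u_\beta(Z)=S+\sqrt{1+\gamma}\,z_\beta-\sqrt\gamma\,\Phi^{-1}(\Upsilon)+o_p(1).$$

Moreover $B_1/B\ge1-3\gamma$ and $\mathbb E(S-\sqrt B\bar Z)^2\le6\gamma$. We can therefore fix $\gamma$ and $L$ so that, for large $B$, each of $u_{\alpha+\gamma}$ and $u_{\alpha-\gamma}$ gives the event in property 2 probability at most $\epsilon/2$. Any rule that selects one of these two then has property 2. From now on, constants depend only on $\gamma$ and $L$.

*Step 3: the error is exponentially small.* Take $x=Z$. Clipping occurs only when $|a_j|>1/L$, so

$$\Psi_\beta=\beta+\sum_ja_j\mathcal I(M_{j-1})+\Delta_\beta,\qquad|\Delta_\beta|\le\sum_j|a_j|\,\mathbb 1\{|a_j|>1/L\}.$$

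The event $|a_j|>1/L$ requires $s<1/2$ or $|Z_j|>\sqrt{\gamma B_1}/(2L)$. Both have probability exponentially small in $B$, and $\mathbb Ea_j^4$ is bounded. Hence $\|\Delta_\beta\|_2\le e^{-c_1B}$ for some $c_1>0$ and all large $B$.

If $f\in\mathcal Q_k$, then $\mathbb E[Z_jHf(Z)\mid Z_i,\ i\ne j]=0$, because $t_j$ never has exponent one in $f$. The term $a_j\mathcal I(M_{j-1})$ is $Z_j$ times a function of the other coordinates. So for every bounded function $w=w(\omega)$,

$$\mathbb E[w\,\Psi_\beta\,Hf]=\beta\,\mathbb E[w\,Hf]+\mathbb E[w\,\Delta_\beta\,Hf].\tag{11}$$

*Step 4: restriction to $V$.* For $f=\sum_af_at^a$, with $a$ a multi-index, put $\|f\|^2=\sum_aa!f_a^2=\mathbb E\,Hf(Z)^2$. In degree $j$ this norm is $\sqrt{j!}$ times the Hilbert–Schmidt norm of the symmetric coefficient tensor. It is therefore orthogonally invariant. Composing a polynomial of degree at most $k$ with a linear map of norm at most $\sqrt2$ increases it by a factor at most $2^{k/2}$. We claim that

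$$\|f\|\le C_1^k\,\|f|_V\|,\qquad f\in\mathcal Q_k.\tag{12}$$

Let $f^\circ$ be $f$ with all but $\ell$ variables set to zero. Among the permutations of a monomial in $j\le k$ variables, the fraction that survives is

$$\frac{\ell(\ell-1)\cdots(\ell-j+1)}{B(B-1)\cdots(B-j+1)}\ge\Big(\frac\ell{2B}\Big)^k.$$

Thus $\|f\|^2\le(2B/\ell)^k\|f^\circ\|^2$.

Write $p_r(t)=\sum_jt_j^r$. Inclusion–exclusion over coinciding indices expresses each $f\in\mathcal Q_k$ as a combination of products of $p_2,p_3,\dots$ of total degree at most $k$. Conversely, all such products belong to $\mathcal Q_k$.

For $t\in\mathbb R^\ell$ and an integer $m\in[\ell,2\ell]$, let $A_mt\in V$ consist of $t$, then $m$ entries equal to $-p_1(t)/m$, with zeros elsewhere. Then $|A_mt|^2\le2|t|^2$, and

$$p_r(A_mt)=p_r(t)+(-p_1(t))^r\,m^{1-r}.$$

Only $r\ge2$ occurs in $f$. Hence $f(A_mt)$ is a polynomial in $1/m$ of degree at most $k$, with constant term $f^\circ(t)$. Lagrange extrapolation from $m_i=\ell+i\lfloor\ell/k\rfloor$, $0\le i\le k$, gives

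$$f^\circ=\sum_i\lambda_i\,f\circ A_{m_i},\qquad\lambda_i=\prod_{j\ne i}\frac{m_i}{m_i-m_j}.$$

Since $m_i\le2\ell$ and $|m_i-m_j|\ge|i-j|\ell/(2k)$,

$$\sum_i|\lambda_i|\le\sum_i\frac{(4k)^k}{i!(k-i)!}\le(8e)^k.$$

Therefore $\|f^\circ\|\le(8e\sqrt2)^k\|f|_V\|$, which proves (12).

*Step 5: passing to $\omega$.* Let $\mathcal H$ consist of the $f\in\mathcal Q_k$ whose restriction to $V$ is harmonic. For $f\in\mathcal H$, put $\tilde f=\mathbb E[Hf(Z)\mid\omega]$.

The operator $H$ equals $e^{-\nabla^2/2}$. Integrating out $V^\perp$ thus turns $Hf$ into $H(f|_V)$, which equals $f|_V$. If $f_j$ are the homogeneous parts of $f|_V$, then fact (C) and the independence of $\rho$ and $\omega$ give

$$\|\tilde f\|_2^2=\sum_j(\mathbb E\rho^j)^2\,\mathbb Ef_j(\omega)^2,\qquad\|f|_V\|^2=\sum_j\mathbb E\rho^{2j}\,\mathbb Ef_j(\omega)^2.$$

Now $\mathbb E\rho^{2j}=d(d+2)\cdots(d+2j-2)\le(2d)^j$, while $(\mathbb E\rho^j)^2\ge(\mathbb E\rho)^{2j}\ge(d/2)^j$. With (12), this gives $\|\tilde f\|_2\ge(2C_1)^{-k}\|f\|$.

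By fact (B), $\|\tilde f\|_4\le3^{k/2}\|f\|$. Hölder's inequality $\|\tilde f\|_2^3\le\|\tilde f\|_1\|\tilde f\|_4^2$ then yields

$$\|\tilde f\|_1\ge C_2^{-k}\|f\|,\qquad f\in\mathcal H.\tag{13}$$

*Step 6: exact cancellation on $\mathcal H$.* Given a measurable $w(\omega)\in[-\frac12,\frac12]$, let $u=u_{\alpha+\gamma}$ with probability $\frac12+w(\omega)$, and $u=u_{\alpha-\gamma}$ otherwise. Properties 1 and 2 hold. Put $\mathcal L(f)=\mathbb E[(\phi-\alpha)Hf]$ and $\Delta_\pm=\Delta_{\alpha\pm\gamma}$. By (11),

$$\mathcal L(f)=\tfrac12\mathbb E[(\Delta_++\Delta_-)Hf]+\mathbb E[w\,(2\gamma+\Delta_+-\Delta_-)Hf].\tag{14}$$

The first term is at most $e^{-c_1B}\|f\|$ in absolute value. As $w$ varies, the second term ranges over a compact convex set of linear functionals on the finite-dimensional space $\mathcal H$. By (13), the support function of this set at $f$ is

$$\tfrac12\big\|\mathbb E[(2\gamma+\Delta_+-\Delta_-)Hf\mid\omega]\big\|_1\ge(\gamma C_2^{-k}-e^{-c_1B})\|f\|.$$

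Choose $c_0$ so that $\gamma C_2^{-k}\ge2e^{-c_1B}$ whenever $1\le k\le c_0B$. By the separation theorem, the set then contains the negative of the first term in (14). So some $w$ makes $\mathcal L$ vanish on $\mathcal H$.

*Step 7: from $\mathcal H$ to $\mathcal Q_k$.* Put $\chi_v(y)=\mathbb E\phi(y+\sqrt vZ)-\alpha$, so that $\mathcal L(f)=f(\partial)\chi_1(0)$. Since $\phi$ is scale invariant, $\chi_v(y)=\chi_1(y/\sqrt v)$. For $f$ homogeneous of degree $j$, it follows that $f(\partial)\chi_v(0)=v^{-j/2}\mathcal L(f)$. Differentiating at $v=1$ and using the heat equation gives

$$\mathcal L(p_2f)=-j\,\mathcal L(f).\tag{15}$$

Now let $f\in\mathcal Q_k$, and decompose $f|_V$ as in fact (C). By uniqueness, each harmonic component is symmetric in the last $3\ell$ coordinates, and so is a polynomial in the power sums. As $p_1=0$ on $V$, it is the restriction of a homogeneous $f_{ij}\in\mathcal H$ of degree $j$.

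The difference $f-\sum p_2^if_{ij}$ lies in $\mathcal Q_k$ and vanishes on $V$. By (12) it is zero. Repeated use of (15) gives $\mathcal L(f)=0$, which is property 3.

Finally, $u_\beta$ is nondecreasing in $\beta$. Rules for levels $\alpha_1<\alpha_2$ therefore do not cross if they use the same $L$, $\Upsilon$ and $\gamma<(\alpha_2-\alpha_1)/2$. □

PROOF OF THEOREM 3. Take $u$ from Proposition 2 with $\epsilon/3$ in place of $\epsilon$. Since $k+1\le11cb$, a small $c$ ensures that $k\le c_0B$ and makes $b/B$ as close to one as we wish. Put $q=2\nu+3$, and note that

$$N^{1-q/2}\le h^{k+1}=N^{-\nu-1/10}.$$

*Step 1: conditioning.* Let $\mathcal A$ be the event that every count is within $nh^4$ of $n$, that the pilot and reserve means are within $h^4$ of $\mu$, and that $\sum_jR_j\le k$.

The first requirement fails with negligible probability. The second fails with probability $O(N^{1-q/2})$, by fact (A). The third fails with probability $O(h^{k+1})$, because each value $(r_1,\dots,r_B)$ has probability at most $h^{\sum r_j}$. Thus $\mathbb P(\mathcal A^c)=O(h^{k+1})$.

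Condition on $\mathcal A$, on $\mathbf y$, on the pilot and reserve counts, and on the unordered collection of main counts. All bounds below are uniform in these quantities. The replicates are exchangeable. The reserve means remain independent, and integrating the tail bound in (A) shows that each has expectation $\mu+O(h^{k+5})$.

Put $\sigma_N^2=\dot{\mathbf g}(\mathbf y)'\Sigma\dot{\mathbf g}(\mathbf y)+1/\log N$, which tends to $\sigma^2$. Let $\xi_j=\sqrt n(T_j-\theta)/\sigma_N$. By (6),

$$\xi_j=\frac{\sqrt n\,\dot{\mathbf g}(\mathbf y)'(\bar{\mathbf X}_j-\mu)+Z_j^\circ/\sqrt{\log N}}{\sigma_N}+e_j,$$

where

$$e_j=\frac{\sqrt n}{\sigma_N}\Big(C_j-\{g(\mu)-g(\mathbf y)-\dot{\mathbf g}(\mathbf y)'(\mu-\mathbf y)\}\Big).$$

When $R_j=r\ge2$ we have $C_j=O(h^{3r})$. The term in braces is $O(h^8)$, and $\sqrt n\le h^{-5}$. Hence $e_j=O(h)$. The vector $(e_j)$ is independent of the data in the main buckets and of the order of their counts.

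*Step 2: the shifts are nearly unbiased.* We claim that for every function $\Xi$ of $(e_2,\dots,e_B)$ with $|\Xi|\le1$,

$$\mathbb E[e_1\Xi]=O(h^{k+1}).\tag{16}$$

Let $d_r=D^rg(\mathbf y)[\mu-\mathbf y,\dots,\mu-\mathbf y]/r!$. Condition further on $R=(R_1,\dots,R_B)$, on the deal, and on the reserve buckets not dealt to bucket 1. If $R_1=r\ge2$, multilinearity shows that $C_1$ has conditional mean $h^{-r}d_r+O(h^{3r+k+1})$.

The conditional mean of $e_1$ is therefore $a(R_1)+O(h^{k+1})$. Here $a$ is the bounded function obtained from $e_1$ by replacing $C_1$ with $h^{-r}d_r$ when $R_1=r\ge2$, and with 0 when $R_1=0$. Under the original law of $R_1$, Taylor's theorem gives

$$\mathbb Ea(R_1)=\frac{\sqrt n}{\sigma_N}\Big(\sum_{r=0}^kd_r-g(\mu)\Big)=O(h^{4(k+1)-5})=O(h^{k+1}).$$

Because the reserve was shuffled, the law of $(e_2,\dots,e_B)$ given $R$ does not depend on $R_1$. So $\mathbb E[\Xi\mid R]=\Xi_0(R_2,\dots,R_B)$, where we extend $\Xi_0$ by zero to the values excluded by $\mathcal A$. Removing the condition $\sum_jR_j\le k$ changes $\mathbb E[a(R_1)\Xi_0]$ by $O(h^{k+1})$ and makes the two factors independent. This proves (16).

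*Step 3: coverage.* Given $(e_j)$ and the ordered counts, the $\xi_j$ are independent. For $|t|\le\log^2N$, the logarithm of their joint characteristic function is

$$-\frac{|t|^2}2+\sum_{j=1}^B\sum_{r=1}^{q-1}c_{jr}(it_j)^r+\tilde O(N^{1-q/2}).$$

Here $c_{j1}=e_j$, and for $r\ge2$ the coefficient $c_{jr}$ depends only on $n_j$. We have $c_{j2}=O(h^4)$, and $c_{jr}=O(N^{1-r/2})$ for $r\ge3$. In every case $c_{jr}=O(h^r)$.

Let $f_N$ be the expectation of the Taylor polynomial of total degree $k$ of $\exp(\sum_{j,r}c_{jr}t_j^r)$. Then

$$\mathbb Ee^{it'\xi}=f_N(it)e^{-|t|^2/2}+\tilde O(h^{k+1}).\tag{17}$$

The polynomial $f_N$ is symmetric, its constant term is 1, and its other coefficients are $O(h)$. The coefficient of a monomial in which $t_1$ has exponent one is of the form $\mathbb E[e_1\Xi]$ with $\Xi$ bounded. By (16) and symmetry, we may delete all monomials with an exponent equal to one and retain (17). Thus we may take $f_N\in\mathcal Q_k$.

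By property 1, the event $\theta\le U_N$ is the event $u(\xi)\ge0$. By Lemma 5 and property 3, its conditional probability is

$$\mathbb E[\phi(Z)Hf_N(Z)]+\tilde O(h^{k+1})=\alpha+O(N^{-\nu}).$$

Removing the conditioning gives (1).

*Step 4: efficiency.* Lemma 5 also shows that $\xi$ converges to $Z$ in total variation. By property 1,

$$\frac{\sqrt N(U_N-\hat\theta_N)}\sigma=\frac{\sigma_N}\sigma\sqrt{\frac bB}\;\sqrt B\,(u(\xi)-\bar\xi)+\frac{\sqrt N(\bar T-\hat\theta_N)}\sigma.$$

Up to $o_p(N^{-1/2})$, the quantities $\bar T-\theta$ and $\hat\theta_N-\theta$ are the averages of $\dot{\mathbf g}(\mu)'(\bar{\mathbf X}_j-\mu)$ over the $B$ main buckets and over all $b$ buckets, respectively. The last term above therefore converges in law to $\mathsf N(0,b/B-1)$. When $b/B$ is close enough to one, depending only on $\alpha$ and $\epsilon$, property 2 gives (2). □

PROOF OF COROLLARY 4. The lower bound on $\nu^*(b)$ follows from Theorem 3 with $\nu=\lfloor cb\rfloor$, after halving $c$.

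For the upper bound, choose $\mu_0$ and $\mathbf a$ with $\dot{\mathbf g}(\mu_0)'\mathbf a=1$, and consider data $\mathbf X_i=\mu_0+X_i\mathbf a$. Every finite normal mixture for $X_i$ with mean 0 and variance 1 gives a regular $F$, with $\theta=\theta_0=g(\mu_0)$ and $\sigma=1$. Given an $\epsilon$-efficient bucket limit, let $\phi_N$ be the conditional probability that $U_N\ge\theta_0$, given the counts and sums.

Under $X_i\sim\mathsf N(0,1)$, the event

$$\sqrt N(U_N-\theta_0)>\sqrt N\bar X+z_\alpha+2\epsilon$$

has upper limiting probability at most $\epsilon$. The likelihood ratio of a sample from $\mathsf N(-1/\sqrt N,1)$ has second moment $e$. By Cauchy–Schwarz,

$$\limsup_{N\to\infty}\mathbb E_{\mathsf N(-1/\sqrt N,1)}\phi_N\le\Phi(z_\alpha+2\epsilon-1)+\sqrt{e\epsilon}.$$

Put $\eta=\{\alpha-\Phi(z_\alpha-1)\}/2$. For small $\epsilon$ the right side is below $\alpha-\eta$, so (5) fails with $\delta=-1$. Theorem 1 with $\Lambda=2b$ now shows that $U_N$ does not have order $2C(-1,\eta)\,b$ at every regular $F$. □
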